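# How Much Can Auto Tuning Gain? Tight Regret Bounds for Tuning Hyper-parameters in Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Online hyper-parameter tuning for contextual bandits is usually presented as a substitute for grid search, which cannot be run in real time. We show that it can be polynomially better than grid search, and we determine its worst-case advantage up to logarithmic factors. Consider linear Thompson sampling (LinTS) with $K$ arms, dimension $d$ and horizon $T$, and let $\Gamma^2\asymp\min\{d,\log K\}$. The best fixed hyper-parameters have worst-case regret $\tilde\Theta(d\,\Gamma\sqrt T)$, even if they are chosen separately for each instance. The best online tuning rule has worst-case regret $\tilde\Theta(d^{1-1/(K+2)}\Gamma\sqrt T)$. The upper bound is attained by drawing the exploration parameter at random from two values. The lower bound covers rules that know the true model and jointly tune the exploration parameter, the regularizers, and the step size and length of gradient descent. These results allow adaptive contexts, and the same rates hold for IID contexts when the regularizer is fixed at $d$. For LinUCB, in contrast, no tuning rule improves on the worst-case rate $d\sqrt T$, even with two arms.

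## 1 Introduction

In a stochastic contextual bandit problem, a player repeatedly chooses one of $K$ arms, each described by a feature vector in $\mathbb R^d$, and sees the reward of that arm alone. The standard algorithms for linear rewards are LinUCB [1] and LinTS [5]. Both depend on an exploration parameter and a regularization parameter, and both are sensitive to their values.

The exploration parameter prescribed by theory is often too conservative, and a grid search would have to replay the interaction many times. Ding et al. [7] therefore proposed Syndicated Bandits. A top layer draws the hyper-parameters anew at every round, while one copy of the base algorithm keeps all the data. Their experiments show improvements over the theoretical parameter. Their guarantee for LinTS, however, is $\tilde O(T^{2/3})$ in general, which is weaker than the guarantee of the theoretical parameter itself.

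This leaves open the question behind the method. *Can online tuning provably improve the base algorithm, and if so, by how much?*

In this work, we answer this question for worst-case regret.

1. **Tuning beats grid search.** A two-level random choice of the exploration parameter gives LinTS regret $\tilde O(d^{1-1/(K+2)}\Gamma\sqrt T)$ on every instance (Theorem 1). With two arms this is $\tilde O(d^{3/4}\sqrt T)$, whereas on a single two-armed instance every fixed configuration has regret $\tilde\Omega(d\sqrt T)$.
2. **The gain is exactly $d^{1/(K+2)}$, up to logarithms.** No tuning rule does better, even with many hyper-parameters and knowledge of the true model (Theorem 2).
3. **The gain needs randomness in both layers.** Against adaptive contexts, deterministic tuning of LinTS gains nothing, and neither does any tuning of LinUCB (Theorem 3).

## 2 Related work

The closest work is [7], whose tuning protocol we adopt. It was extended to continuous tuning sets in [12]. Corralling [4] and regret balancing [14] treat each configuration as a base learner, and [14] applies this to the confidence parameter of LinUCB. These results bound how much is *lost* relative to a good configuration. To our knowledge, none shows that tuning gives a better worst-case rate than every fixed configuration.

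For LinTS, Agrawal and Goyal [5] proved the bound $\tilde O(d\,\Gamma\sqrt T)$ with an exploration parameter of order $\sqrt d$; see also [3]. Hamidi and Bayati [10] showed that LinTS can fail without such inflation, and they reduced the inflation under extra assumptions. Small parameters also suffice on curved action sets [2, 6]. RandUCB [15] randomizes the exploration parameter of LinUCB and keeps the rate $\tilde O(d\sqrt T)$.

Better rates are known for other algorithms. Examples are SquareCB [8], Feel-Good Thompson sampling [17], and staged Gaussian sampling on a fixed action set [9]. For adaptive contexts and $K\le d$, Jin [11] showed that the minimax regret is $\tilde\Theta(K^{1/4}\sqrt{dT})$. Our subject is what hyper-parameters alone can achieve, and our lower bound shows that they cannot bring LinTS to this rate.

We borrow three ideas. Viewing the optimal value as a convex function of the parameter comes from [3]. Charging regret to cumulative squared prediction error comes from [8], and bounds on this error are classical [16]. Hard instances in which an estimate is off by $\sqrt d$ standard errors appear in [10, 13], and [11] builds arms from the current estimation error. The new ingredients are an inequality that couples two exploration levels (Lemma 1) and a construction showing that the resulting trade-off is optimal.

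**Notations:** We write $\|x\|$ for the $\ell_2$ norm, $\|x\|_A=\sqrt{x^\top Ax}$, $\mathbf e_i$ for the standard basis vectors, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive universal constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$. Throughout, $\Gamma=\sqrt{\min\{d,4\log(2K)\}}$.

## 3 Preliminaries

Let $K\ge2$. At round $t\le T$, the environment offers a set $\mathcal A_t$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. This set may depend on the past. The player pulls $X_t\in\mathcal A_t$ and observes $Y_t=X_t^\top\theta^*+\epsilon_t$, where $\|\theta^*\|\le S$ and $\epsilon_t$ is conditionally $\sigma$-sub-Gaussian. The cumulative regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta^*-X_t^\top\theta^*\Big).$$

Let $W_t=\sum_{s<t}X_sX_s^\top$, $b_t=\sum_{s<t}X_sY_s$, $V_t=\lambda I+W_t$ and $\hat\theta_t=V_t^{-1}b_t$. LinTS with exploration parameter $\alpha\ge0$ plays
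$$\tilde\theta_t\sim N(\hat\theta_t,\alpha^2V_t^{-1}),\qquad X_t\in\arg\max_{x\in\mathcal A_t}x^\top\tilde\theta_t .$$
We call $x^\top\tilde\theta_t$ the *score* of $x$. The theoretical exploration parameter is
$$\beta=\sigma\sqrt{\Lambda+2\log T}+S\sqrt\lambda,\qquad \Lambda=d\log\Big(1+\frac{T}{d\lambda}\Big).\tag{1}$$

**Configurations.** To treat many hyper-parameters at once, we define a *configuration* as a pair of functions $f>0$ and $g\ge0$ on $[0,T]$. We require that $f$ and $g$ are non-increasing and that $yf(y)$ and $yg(y)$ are non-decreasing. Under this configuration, LinTS draws
$$\tilde\theta_t\sim N\big(f(W_t)b_t,\;g(W_t)\big),$$
and LinUCB maximizes $x^\top f(W_t)b_t+\|x\|_{g(W_t)}$.

The usual algorithms have $f(y)=1/(y+\lambda)$ and $g(y)=\alpha^2/(y+\lambda)$. The definition also allows different regularizers in $f$ and $g$. It further allows $n$ steps of gradient descent from the origin with step size $\gamma\le1/(T+\lambda)$, for which $f(y)=\gamma\sum_{j<n}(1-\gamma(y+\lambda))^j$.

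**Tuning rules.** A *tuning rule* selects a configuration at each round, using the past and its own randomness. As in [7], it does not look at $\mathcal A_t$. The environment does not see the current configuration either, so the two are conditionally independent given the past.

We prove lower bounds in two settings, both with $\|\theta^*\|\le1$ and $N(0,1)$ noise.

- **Setting (A).** Arm sets may be adaptive, and all configurations are available.
- **Setting (I).** Arm sets are IID, $\lambda=d$, and any $\alpha\ge0$ is available. This regularizer corresponds to the prior $N(0,I/d)$, whose draws have norm close to one.

In each setting we compare
$$\mathfrak R_{\rm grid}=\sup_{\text{environment}}\ \inf_{\text{fixed configuration}}\mathbb E[R(T)],\qquad \mathfrak R_{\rm tune}=\inf_{\text{tuning rule}}\ \sup_{\text{environment}}\mathbb E[R(T)].$$
The order of the quantifiers favors grid search, which may pick a different configuration for each environment.

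## 4 A two-level rule for tuning the exploration parameter

The estimate $\hat\theta_t$ can understate the reward of an arm by $\beta$ standard errors. Only a perturbation of size about $\beta$ will then lead to that arm, but using such a perturbation at every round is expensive. We use it rarely, and use a smaller one in the other rounds.

---
**Algorithm 1: Two-level Auto Tuning**

**Input:** horizon $T$, regularizer $\lambda\ge1$, radius $\beta$ from (1), ratio $\rho\in(0,1]$.

For $t=1,\dots,T$:

1. Using fresh randomness, set $\alpha_t=\beta$ with probability $\rho^2/4$ and $\alpha_t=\rho\beta$ with probability $1/4$.
2. With the remaining probability, let an arbitrary tuner choose $\alpha_t\in[0,\rho\beta]$.
3. Run one round of LinTS with exploration parameter $\alpha_t$, and update $V_t$ and $b_t$.
---

Step 2 covers at least half of the rounds on average. It can be handed to the EXP3 layer of [7], or it can simply return $\rho\beta$.

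### 4.1 Regret analysis

Let $F_t(\theta)=\max_{x\in\mathcal A_t}x^\top\theta$. We split the regret of round $t$ into three parts:
$$\underbrace{F_t(\theta^*)-F_t(\hat\theta_t)}_{\text{Quantity (A)}}+\underbrace{F_t(\hat\theta_t)-X_t^\top\hat\theta_t}_{\text{Quantity (B)}}+\underbrace{X_t^\top(\hat\theta_t-\theta^*)}_{\text{Quantity (C)}}.$$
Quantity (A) is the amount by which the optimal reward is underestimated. Quantity (B) is the cost of perturbation, and Quantity (C) is the prediction error on the pulled arm.

Given the past and $\mathcal A_t$, let $X_t(\alpha)$ be the random arm that LinTS would pull with parameter $\alpha$. With $\mathbb E_\eta$ denoting expectation over its Gaussian draw, define
$$w_t(\alpha)^2=\mathbb E_\eta\|X_t(\alpha)\|_{V_t^{-1}}^2,\qquad q_t(\alpha)^2=\mathbb E_\eta\big(X_t(\alpha)^\top(\theta^*-\hat\theta_t)\big)^2 .$$

The difficult term is Quantity (A). The usual optimism argument bounds it by about $\beta w_t(\beta)$. We instead bound it by the *width at the low level* and the *prediction error at the high level*.

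**Lemma 1.** For every $\alpha\ge0$,
$$F_t(\hat\theta_t)-\mathbb E_\eta X_t(\alpha)^\top\hat\theta_t\le\alpha\Gamma\,w_t(\alpha).\tag{2}$$
If $\|\theta^*-\hat\theta_t\|_{V_t}\le\beta$, then for every $\rho\in(0,1]$,
$$F_t(\theta^*)-F_t(\hat\theta_t)\le\rho\beta\Gamma\,w_t(\rho\beta)+4\rho^{1-K/2}\,q_t(\beta).\tag{3}$$

This helps because the squared prediction errors of the pulled arms sum to $O(\beta^2)$ in expectation. Bounding them through the widths would give $\tilde O(\beta^2d)$.

**Theorem 1.** For every environment, Algorithm 1 satisfies
$$\mathbb E[R(T)]\le5\rho\beta\Gamma\sqrt{\Lambda T}+13\rho^{-K/2}\beta\sqrt T+2S .$$
In particular, if $\sigma,S\le1$, $\lambda\in[1,d]$, $T\ge2$ and $\rho=d^{-1/(K+2)}$, then
$$\mathbb E[R(T)]=O\big(d^{\,1-\frac1{K+2}}\,\Gamma\sqrt T\log T\big).$$

**Remark 1.** No warm-up or eigenvalue condition is needed, although $\beta$ requires upper bounds on $\sigma$ and $S$. Taking $\rho=1$ and $\alpha_t\equiv\beta$ recovers the rate $\tilde O(d\,\Gamma\sqrt T)$ of [5].

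## 5 The limits of tuning multiple hyper-parameters

Algorithm 1 tunes one hyper-parameter and need not use the rewards to do so. One might expect a rule that learns, or that controls more hyper-parameters, to do better. We show that it cannot in the worst case.

Our hard environment has three components.

- A *hidden arm* is optimal, but it is underestimated by about $\sqrt d$ standard errors. Only rounds with a large perturbation can select it.
- *Traps* are bad arms that large perturbations tend to select. They make $N$ such rounds cost about $d\sqrt N$.
- A *mask* is a simplex of $K-1$ arms offered together with the hidden arm. Its width is $1/\rho$ times that of the hidden arm, so the hidden arm wins with probability at most about $\rho^{K-2}$, however large the perturbation.

Informally, ignoring the hidden arm costs $\rho d\sqrt T$. Correcting its estimate takes $T/(\rho^2d)$ pulls, and hence $N=T/(\rho^Kd)$ large perturbations. The two costs are equal when $\rho^{K+2}=1/d$.

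### 5.1 Regret analysis

In this section we assume, for a sufficiently large universal constant $C$, that
$$T\ge2,\qquad C\log^2T\le d\le T^{1/4}.\tag{4}$$

**Theorem 2.** The following hold for LinTS in both Setting (A) and Setting (I).

1. For every $K\ge2$, there is an environment on which every tuning rule, even one that knows the environment, has
$$\mathbb E[R(T)]\ge c\,d^{\,1-\frac1{K+2}}\,\Gamma\sqrt T/\log T.$$
2. There is a two-armed environment on which every fixed configuration has $\mathbb E[R(T)]\ge c\,d\sqrt{T/\log T}$.

Together with Theorem 1, this determines both values.

**Corollary 1.** For LinTS, in both settings and for every $K\ge2$,
$$\mathfrak R_{\rm grid}=\tilde\Theta\big(d\,\Gamma\sqrt T\big),\qquad \mathfrak R_{\rm tune}=\tilde\Theta\big(d^{\,1-\frac1{K+2}}\,\Gamma\sqrt T\big).$$

The next theorem shows which features of the protocol matter.

**Theorem 3.**

1. In Setting (A), every deterministic tuning rule for LinTS has $\mathbb E[R(T)]\ge c\,d\sqrt{T/\log T}$ on some two-armed environment.
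2. In Setting (A) with $K\ge3$, suppose that the rule may look at $\mathcal A_t$. There is still an environment on which every rule for LinTS has $\mathbb E[R(T)]\ge c\,d^{1-1/(K+1)}\sqrt T/\log^{3/2}T$.
3. In both settings, there is a two-armed environment on which LinUCB has $\mathbb E[R(T)]\ge c\,d\sqrt T$ under every tuning rule, even one that looks at $\mathcal A_t$.

**Remark 2.** Part 3 matches, up to a logarithm, the guarantee of LinUCB with its theoretical parameter [1]. In Setting (A), the environments of Theorem 2 adapt only once: after a fixed initial phase, they choose one direction from the data and then draw IID arm sets.

## 6 Conclusion

We have determined the worst-case value of online hyper-parameter tuning for the two standard linear bandit algorithms. Up to logarithms, it is a factor $d^{1/(K+2)}$ for LinTS, and there is no gain for LinUCB. One hyper-parameter with two values achieves the whole gain. The gain is polynomial for every fixed number of arms and disappears once $K$ is of order $\log d$.

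Our lower bounds do not cover IID contexts with $\|\theta^*\|\le1$ and a small or tuned regularizer. They also use features that shrink with $T$, so they do not apply under a fixed lower bound on the eigenvalues of the context covariance. For rules that look at the current arm set, our upper and lower bounds do not match.

## A Appendix

### A.1 Proof of Lemma 1

Fix the round and drop the index $t$. For each arm $x_a$, put $\mu_a=x_a^\top\hat\theta$ and $z_a=V^{-1/2}x_a$. Let $\xi=V^{1/2}(\theta^*-\hat\theta)$, and define
$$\Psi(v)=\max_a(\mu_a+z_a^\top v).$$
Let $a(v)$ be the smallest maximizing index. Then $F(\hat\theta)=\Psi(0)$ and $F(\theta^*)=\Psi(\xi)$. For $\alpha>0$, LinTS almost surely pulls $x_{a(\alpha\eta)}$, where $\eta\sim N(0,I_d)$.

**Proof of (2).** The case $\alpha=0$ is trivial. Let $M$ be the maximum of $|z_a^\top\eta|/\|z_a\|$ over the nonzero $z_a$, and zero if there are none. Since $M\le\|\eta\|$, we have $\mathbb EM^2\le d$. Jensen's inequality also gives $\mathbb EM^2\le4\log\mathbb Ee^{M^2/4}\le4\log(\sqrt2K)$. By Cauchy–Schwarz,
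$$\mathbb E\Psi(\alpha\eta)-\mathbb E\mu_{a(\alpha\eta)}=\alpha\,\mathbb E\,z_{a(\alpha\eta)}^\top\eta\le\alpha\Gamma w(\alpha).$$
Moreover, $\mathbb E\mu_{a(\alpha\eta)}\le\Psi(0)\le\mathbb E\Psi(\alpha\eta)$, where the second inequality uses convexity. This proves (2), and also
$$\mathbb E\Psi(\alpha\eta)-\Psi(0)\le\alpha\Gamma w(\alpha).\tag{5}$$

**Proof of (3).** Let $\psi(v)=\max\{z_{a(v)}^\top\xi,0\}$. The definition of $\Psi$ gives $\Psi(\xi+v)\le\Psi(v)+\psi(\xi+v)$. By Jensen's inequality and (5),
$$\Psi(\xi)-\Psi(0)\le\mathbb E\Psi(\xi+\rho\beta\eta)-\Psi(0)\le\rho\beta\Gamma w(\rho\beta)+\mathbb E\psi(\xi+\rho\beta\eta).\tag{6}$$

Take a subspace of dimension $k=\min\{K-1,d\}$ that contains all differences $z_a-z_{a'}$. The index $a(v)$, and hence $\psi(v)$, depends only on the projection of $v$ onto this subspace. Choose an orthonormal basis $u_1,\dots,u_k$ of it such that the projection of $\xi$ is $\xi_1u_1$ with $0\le\xi_1\le\beta$. We regard $\psi$ as a function of these $k$ coordinates.

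The function $\psi$ is non-decreasing in the first coordinate. Indeed, let $a=a(v)$ and $a'=a(v+yu_1)$ with $y>0$. Adding the two optimality inequalities gives $(z_{a'}-z_a)^\top u_1\ge0$, so
$$(z_{a'}-z_a)^\top\xi=\xi_1(z_{a'}-z_a)^\top u_1\ge0.$$

Since $\xi_1+\rho\beta\eta_1\le\beta(1+|\eta_1|)$, the last term of (6) is at most $\mathbb E_P\psi$, where $P$ is the law of $\beta(1+|\eta_1|,\rho\eta_2,\dots,\rho\eta_k)$. Let $Q=N(0,\beta^2I_k)$ and let $\phi$ be the standard normal density. Both laws are products, and
$$\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\int_1^\infty\frac{4\phi(y-1)^2}{\phi(y)}\,dy\cdot\Big(\frac1{\rho\sqrt{2-\rho^2}}\Big)^{k-1}\le4e\,\rho^{-(K-2)}.$$
Finally, $\mathbb E_Q\psi^2\le q(\beta)^2$. Cauchy–Schwarz gives $\mathbb E_P\psi\le4\rho^{1-K/2}q(\beta)$, which proves (3). ∎

### A.2 Proof of Theorem 1

#### A.2.1 Useful Lemmas

**Lemma 2** (Theorem 2 in [1], in its determinant form, with failure probability $1/T$). For any way of choosing arms, with probability at least $1-1/T$ we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ for all $t\le T$.

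The next lemma is standard. We include its short proof.

**Lemma 3.** Let $\lambda\ge1$, $\omega_t=\|X_t\|^2_{V_t^{-1}}$ and $\delta_t=X_t^\top(\hat\theta_t-\theta^*)$. For any way of choosing arms,
$$\sum_{t\le T}\omega_t\le2\Lambda,\qquad \mathbb E\sum_{t\le T}\delta_t^2\le2\beta^2 .$$

*Proof.* We have $\omega_t\le1$ and $\sum_t\log(1+\omega_t)=\log\det(V_{T+1}/\lambda)\le\Lambda$. This gives the first claim.

Let $P_t=\|\hat\theta_t-\theta^*\|_{V_t}^2$, so that $P_1\le\lambda S^2$. At round $t$, the vector $V_t(\hat\theta_t-\theta^*)$ increases by $X_t\epsilon_t$. The Sherman–Morrison formula then yields
$$P_{t+1}=P_t+\frac{2\delta_t\epsilon_t+\omega_t\epsilon_t^2-\delta_t^2}{1+\omega_t}.$$
Take expectations, sum over $t$, and use $P_{T+1}\ge0$ and $\omega/(1+\omega)\le\log(1+\omega)$. This gives $\frac12\mathbb E\sum_t\delta_t^2\le\lambda S^2+\sigma^2\Lambda\le\beta^2$. ∎

#### A.2.2 Formal Proof

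Lemma 3 gives $\mathbb E\sum_tw_t(\alpha_t)^2\le2\Lambda$ and $\mathbb E\sum_tq_t(\alpha_t)^2\le2\beta^2$. The draw in Step 1 is independent of the past and of $\mathcal A_t$. Therefore
$$\mathbb E\sum_tw_t(\rho\beta)^2\le8\Lambda,\qquad \mathbb E\sum_tq_t(\beta)^2\le\frac{8\beta^2}{\rho^2},\qquad \mathbb E\sum_t\alpha_t^2\le\frac54\rho^2\beta^2T.$$

By Lemma 2, rounds with $\|\hat\theta_t-\theta^*\|_{V_t}>\beta$ contribute at most $2S$ to the expected regret. For any other round, condition on the past, $\mathcal A_t$ and $\alpha_t$. By Lemma 1, its expected regret is at most
$$\rho\beta\Gamma w_t(\rho\beta)+4\rho^{1-K/2}q_t(\beta)+\alpha_t\Gamma w_t(\alpha_t)+q_t(\alpha_t).$$
Summing over $t$ and applying Cauchy–Schwarz to each term gives
$$\mathbb E[R(T)]\le\rho\beta\Gamma\sqrt{8\Lambda T}+4\rho^{-K/2}\beta\sqrt{8T}+\rho\beta\Gamma\sqrt{\tfrac52\Lambda T}+\beta\sqrt{2T}+2S.$$
This implies the first claim. The second follows from $\beta=O(\sqrt{d\log T})$, $\Lambda=O(d\log T)$ and $\rho^{-K/2}=\rho\sqrt d$. ∎

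### A.3 Analysis of Theorem 2

#### A.3.1 The Environments

Put
$$m=\lfloor d/4\rfloor,\qquad \ell=4\sqrt{\log T},\qquad B=\sqrt m/16 .$$
By (4), we may assume that $d$ is large, $\ell\ge8$ and $B\ge\ell^2$.

**Rescaling.** In Setting (A), let $v=d^2$. The first $d^3$ rounds offer each singleton $\{\mathbf e_i\}$ exactly $v$ times, and the remaining rounds are *test rounds*. In Setting (I), let $v=d$, and let every round be a test round. In both cases there are at least $T/2$ test rounds.

From now on, we multiply parameters by $\sqrt v$ and divide arms by $\sqrt v$. Rewards and scores do not change. Write $\vartheta=\sqrt v\theta^*$ and $\tilde\vartheta_t=\sqrt v\tilde\theta_t$. With sums over earlier test rounds,
$$U_t=I+\sum X_sX_s^\top,\qquad \bar b_t=\bar b_0+\sum X_sY_s,\qquad\tilde\vartheta_t\sim N\big(\bar f(U_t)\bar b_t,\ \bar g(U_t)\big).$$

- In Setting (A), $\bar f(y)=vf(vy)$ and $\bar g(y)=vg(vy)$. Also $\bar b_0=\vartheta+\zeta$, where $\zeta\sim N(0,I_d)$ is the normalized noise of the initial rounds.
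- In Setting (I), $\bar f(y)=1/y$, $\bar g(y)=\alpha^2/y$ and $\bar b_0=0$.

For the configuration in use, let $a=\bar f(1)>0$ and $\tau=\sqrt{\bar g(1)}$. In both settings,
$$a/y\le\bar f(y)\le a,\qquad\tau^2/y\le\bar g(y)\le\tau^2\qquad(y\ge1).\tag{7}$$
Call a test round *high* if $\tau\ge aB/\ell$, and *low* otherwise.

**Masks.** A *mask of type $(k,\kappa)$*, with $k\le m$ and $1\le\kappa\le\sqrt m$, is a finite subset $\mathcal M$ of the unit ball of $\mathbb R^k$ with two properties. Its convex hull contains $0$, and its polar $\mathcal M^\circ=\{y:\max_{z\in\mathcal M}z^\top y\le1\}$ has volume at most $(2e/\kappa)^k$. We use two examples.

- The *simplex* $\{\mathbf e_1,\dots,\mathbf e_k,-\mathbf 1/\sqrt k\}$ has polar volume $(k+\sqrt k)^k/k!$, so it has type $(k,1)$. For $k=0$, we take $\mathcal M=\{0\}$.
- The *cube* $\{\pm1/\sqrt k\}^k$ has polar volume $(2\sqrt k)^k/k!$, so it has type $(k,\sqrt k)$.

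**Parameters.** Fix a mask and numbers $\rho\in(0,1]$ and $N$ such that $\rho\kappa\ge d^{-1/4}$ and $N\ge d^3$. Define
$$s=\frac{\rho\kappa}{10\ell}\sqrt{\frac mT},\qquad n_0=\frac1{4s^2},\qquad n_1=\Big\lceil\frac Nm\Big\rceil,\qquad J=\Big\lfloor\frac mk\Big\rfloor,\qquad r=\sqrt{\frac{Jk}T},$$
with $J=1$ if $k=0$. For $k\ge1$ we have $m/(2T)\le r^2\le m/T$. By (4),
$$25d^2\le n_0=\frac{25\ell^2T}{\rho^2\kappa^2m}\le\frac T{16},\qquad d^2\le n_1\le\frac{2N}m.\tag{8}$$

**Arms.** Choose disjoint sets $I_1,I_2,I_3\subset\{3,\dots,d\}$, each of size $m$. In Setting (A), let $\zeta'$ be the projection of $\zeta$ onto the coordinates in $I_1$, and let $u=-\zeta'/\|\zeta'\|$.

| | Setting (A) | Setting (I) |
|---|---|---|
| $(\vartheta_1,\vartheta_2)$ | $(B,0)$ | $(9B,8B)$ |
| hidden arm $x$ | $s(\mathbf e_1+u)$ | $s(\mathbf e_1-\mathbf e_2)$ |
| idle arm | $0$ | $\mathbf e_2/\sqrt d$ |
| trap scale $h$ | $1$ | $d$ |

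For $i\in I_2$, the $i$-th trap is $p_i=\sqrt{h/n_1}\,\mathbf e_i$, and $\vartheta_i=-B/(\ell\sqrt h)$. All remaining coordinates of $\vartheta$ are zero. Choose $J$ disjoint blocks of size $k$ in $I_3$, and let $\mathcal M_j$ be a copy of $r\mathcal M$ in the $j$-th block.

Thus the hidden arm has mean $sB$, each trap has mean $-B/(\ell\sqrt{n_1})$, and each mask arm has mean zero.

At each test round, the environment independently offers one of the following, each with probability $1/3$:

- the idle arm alone;
- $\{0,p_i\}$, with $i$ uniform on $I_2$;
- $\{x\}\cup\mathcal M_j$, with $j$ uniform on $\{1,\dots,J\}$.

This environment is valid. We have $\|\vartheta\|^2\le(1+m)B^2\le v$ in Setting (A), and $\|\vartheta\|^2\le146B^2\le v$ in Setting (I). In the original scale, the idle arm has norm at most one. The other arms have norm at most $\sqrt{2v}\,s$, $d/\sqrt{n_1}$ or $\sqrt v\,r$, and each of these is at most one by (4) and (8).

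The matrix $U_t$ is block diagonal. There is one block for the hidden and idle arms, one for each trap, and one for each mask.

**The good event.** Let $G$ be the event on which the following hold.

1. For the hidden arm, the idle arm and every trap, the noise summed over its first $n$ pulls has absolute value at most $\ell\sqrt n$, for every $n$.
2. Each mask is offered at most $T/J$ times.
3. In Setting (A), $\|\zeta\|_\infty\le\ell$ and $\|\zeta'\|\ge\sqrt m/2=8B$. In Setting (I), the idle arm is offered at least $d$ times in the first $6d$ rounds.
4. The hidden arm is offered at least $T/8$ times.

The successive noises of any given arm can be realized as an IID standard Gaussian sequence. Gaussian tail bounds, Chernoff bounds and a union bound then give $\mathbb P(G)\ge0.9$ for every tuning rule.

Let $G_t\supseteq G$ be the event that none of conditions 1–3 has failed before round $t$. Call a test round $t$ *regular* if $G_t$ holds, the hidden arm has so far been pulled at most $n_0$ times, and, in Setting (I), $t>6d$.

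#### A.3.2 Useful Conclusions

**Lemma 4.** Condition on everything that precedes the draw of $\tilde\vartheta_t$.

1. In a regular round, the score of the hidden arm has mean at most $-2aBs$ and standard deviation at most $2\tau s$.
2. In a regular round, the hidden arm is pulled with probability at most $T^{-8}$ if the round is low, and at most $\rho^k+T^{-8}$ if it is high.
3. Suppose that $G_t$ holds, the round is high, and $p_i$ has been pulled at most $n_1$ times. Then its score is positive with probability at least $\Phi(-6)$. In Setting (A), its score exceeds $\tau/\sqrt{n_1}$ with probability at least $\Phi(-8)$.

*Proof.* (1) Let $n\le n_0$ be the number of pulls of $x$, and let $\Sigma$ be the sum of their rewards. Then $\Sigma\le nsB+\ell\sqrt n$, so
$$2s^2\Sigma\le s(B/2+\ell).$$

In Setting (A), $x$ is an eigenvector of $U_t$ with eigenvalue $1+2ns^2\le3/2$. Moreover,
$$x^\top\bar b_t=s(B+\zeta_1-\|\zeta'\|)+2s^2\Sigma\le s(-6.5B+2\ell)\le-4sB.$$
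The claim follows from (7).

In Setting (I), suppose that the idle arm has been pulled $d\iota$ times, where $\iota\ge1$. On the first two coordinates,
$$U_t=A+nxx^\top,\qquad A=\operatorname{diag}(1,1+\iota),\qquad \bar b_t=(8B\iota+\nu)\mathbf e_2+\Sigma x,$$
with $|\nu|\le\ell\sqrt\iota$. Let $\omega=x^\top A^{-1}x\le2s^2$. By the Sherman–Morrison formula, the mean of the score is
$$\frac{-s(8B\iota+\nu)/(1+\iota)+\omega\Sigma}{1+n\omega}.$$
The numerator is at most $-s(4B-\ell/2)+s(B/2+\ell)\le-3sB$, and the denominator lies in $[1,3/2]$. The variance is $\tau^2\omega/(1+n\omega)\le2\tau^2s^2$. Since $a=1$, the claim follows.

(2) By part 1, the score of $x$ is at most $-2aBs+2\tau s\ell$, except with probability $e^{-\ell^2/2}=T^{-8}$. In a low round this bound is negative. Some mask arm always has a non-negative score, so $x$ is then not pulled.

Now consider a high round, in which $\tau>0$. The claim is trivial for $k=0$. For $k\ge1$, outside the same exceptional event, pulling $x$ requires the $j$-th block of $\tilde\vartheta_t$ to lie in $(2\tau s\ell/r)\mathcal M^\circ$.

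On that block, the eigenvalues of $U_t$ are at least one and sum to at most $k+r^2T/J=2k$. By (7) and the AM–GM inequality, the covariance of the block has determinant at least $(\tau^2/2)^k$. Its density is therefore at most $(\pi\tau^2)^{-k/2}$, whatever its mean. The probability in question is at most
$$(\pi\tau^2)^{-k/2}\Big(\frac{2\tau s\ell}r\Big)^k\Big(\frac{2e}\kappa\Big)^k\le\Big(\frac{4\sqrt2\,e}{10\sqrt\pi}\,\rho\Big)^k\le\rho^k.$$

(3) Write $(U_t)_{ii}=1+\iota$, where $\iota\le h$. The test rounds contribute at least
$$-\frac{\iota B}{\ell\sqrt h}-\ell\sqrt\iota\ \ge\ -\frac{2B\sqrt\iota}\ell$$
to $(\bar b_t)_i$.

In Setting (I), the ratio of the mean of the score to its standard deviation is $(\bar b_t)_i/(\tau\sqrt{1+\iota})\ge-2$.

In Setting (A), $\iota\le1$ and $(\bar b_0)_i\ge-2B/\ell$. By (7), the $i$-th coordinate of $\tilde\vartheta_t$ has mean at least $-4aB/\ell\ge-4\tau$ and variance at least $\tau^2/2$. Both claims follow because $4\sqrt2<6$ and $5\sqrt2<8$. ∎

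**Proposition 1.** Let $H$ be the number of high rounds. Every tuning rule satisfies
$$\mathbb E[R(T)]\ge c\,\frac{d\sqrt N}\ell\;\mathbb P(G,\,H\ge N).\tag{9}$$
Suppose in addition that the hidden arm is never offered in a high round, or that
$$N\rho^k\le\frac T{\rho^2\kappa^2d}.\tag{10}$$
Then
$$\mathbb E[R(T)]\ge c\,\frac d\ell\min\{\rho\kappa\sqrt T,\sqrt N\}.\tag{11}$$

*Proof.* **Regret from the traps.** Let $Q_t$ be the number of trap pulls before round $t$, and let $Q=Q_{T+1}$. If $Q_t<N/2\le mn_1/2$, at least half of the traps have been pulled fewer than $n_1$ times.

The arm set is drawn independently of the configuration. By Lemma 4(3), a high round in which $G_t$ holds and $Q_t<N/2$ therefore produces a trap pull with probability at least $\Phi(-6)/6$. Summing over rounds,
$$\mathbb EQ\ge\tfrac16\Phi(-6)\,N\,\mathbb P(G,\,H\ge N,\,Q<N/2).$$
Also $\mathbb EQ\ge(N/2)\,\mathbb P(Q\ge N/2)$. Together these give $\mathbb EQ\ge cN\,\mathbb P(G,H\ge N)$. By (8), each trap pull costs $B/(\ell\sqrt{n_1})\ge cd/(\ell\sqrt N)$. This proves (9).

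**Regret from the hidden arm.** Consider the regular rounds $t$ for which fewer than $N$ regular high rounds have occurred up to and including $t$. Whether $t$ is such a round is determined before $\tilde\vartheta_t$ is drawn. Let $D$ be the number of pulls of $x$ in these rounds.

Under (10), Lemma 4(2) and (8) give
$$\mathbb ED\le N\rho^k+1\le n_0/25+1\le n_0/20.$$
If $x$ is never offered in a high round, then $\mathbb ED\le1\le n_0/20$. In both cases, $\mathbb P(D\ge n_0/2)\le0.1$.

On the event $G\cap\{H<N\}\cap\{D<n_0/2\}$, induction over the rounds shows that the number of pulls of $x$ never exceeds $6d+D\le n_0\le T/16$. The hidden arm is offered at least $T/8$ times, and each miss costs $sB$. Hence
$$\mathbb E[R(T)]\ge\frac{sBT}{16}\big(\mathbb P(G,\,H<N)-0.1\big),\qquad sBT\ge c\,\frac{\rho\kappa d\sqrt T}\ell.$$

Since $\mathbb P(G)\ge0.9$, either $\mathbb P(G,H\ge N)\ge0.4$ or $\mathbb P(G,H<N)\ge0.5$. This proves (11). ∎

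#### A.3.3 Proof of Theorem 2 and Corollary 1

**Part 1.** Let $k_1=\min\{\lfloor\log_2(K-1)\rfloor,m\}$.

If $k_1<3\log_2d$, then $\Gamma\le C\sqrt{\log T}$. Use the simplex with
$$k=\min\{K-2,m\},\qquad\rho=d^{-1/(k+4)},\qquad N=\rho^2T.$$
The arm sets have at most $k+2\le K$ elements. We have $\rho\ge d^{-1/4}$ and $N\ge d^3$, and (10) holds with equality. Since $\rho\ge c\,d^{-1/(K+2)}$, inequality (11) gives the claim.

If $k_1\ge3\log_2d$, use the cube with $k=k_1$, $\rho=1/2$ and $N=kT/4$. The arm sets have at most $2^k+1\le K$ elements, and (10) holds because $\rho^k\le d^{-3}$. Inequality (11) gives $\mathbb E[R(T)]\ge cd\sqrt{kT}/\ell$, and $k\ge c\Gamma^2$.

In neither case does the environment depend on the tuning rule.

**Part 2.** Take $k=0$, $\rho=\kappa=1$ and $N=T/4$. Under a fixed configuration, either all test rounds are high or all are low. Apply (9) in the first case and (11) in the second.

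**Corollary 1.** The upper bounds follow from Theorem 1 and Remark 1 with $\lambda=d$. Part 1 gives the lower bound on $\mathfrak R_{\rm tune}$. For $\mathfrak R_{\rm grid}$, use part 2 if $K\le d$, since then $\Gamma\le C\sqrt{\log T}$. If $K>d$, use part 1, since then $d^{-1/(K+2)}\ge c$. ∎

### A.4 Proof of Theorem 3

**(1)** Use the arms and parameters from part 2 of Theorem 2. Because the rule is deterministic, the environment can compute from the past whether the next round will be high. It offers $\{0,p_i\}$ with uniform $i$ in high rounds, and $\{x,0\}$ in low rounds.

Drop condition 4 from $G$. It was used only on the event $H<N=T/4$, where it now holds automatically. The hidden arm is never offered in a high round, so the proof of Proposition 1 gives (11).

**(2)** Use the simplex with
$$k=\min\{K-3,\lceil\log d\rceil\},\qquad\rho=d^{-1/(k+4)},\qquad N=\frac{\rho^2T}{36(k+1)^2}.$$
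Then $N\ge d^3$ and (10) holds. Every test round offers $\{x,p_i\}\cup\mathcal M_j$, where $j$ cycles through the masks and $p_i$ is a least-pulled trap. This set has $k+3\le K$ elements. Conditions 2 and 4 of $G$ hold surely. Extend condition 1 to the mask arms, of which there are at most $2m$. We still have $\mathbb P(G)\ge0.9$, and Lemma 4 is unchanged.

Consider a regular high round with $Q_t<N/2$. On the $j$-th block, $\bar b_t$ has norm at most
$$\ell\sqrt k+r\ell\sqrt{(k+1)T/J}\le2\ell(k+1).$$
Since $a\ell\le\tau$, the mean of $\tilde\vartheta_t$ on that block has norm at most $2\tau(k+1)$. By Markov's inequality, its random part has norm at most $2\tau\sqrt k$ with probability at least $3/4$. In that case, every mask score is at most
$$4\tau(k+1)\sqrt{m/T}<\tau/\sqrt{n_1}.$$

By Lemma 4, the hidden arm has a negative score with probability at least $1/2$, and the trap has a score above $\tau/\sqrt{n_1}$ with probability at least $\Phi(-8)$. The three blocks are independent. So the trap is pulled with probability at least $\frac38\Phi(-8)$, even conditionally on $\mathcal A_t$.

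The proof of Proposition 1 now applies with $H$ counting only regular high rounds. It gives $\mathbb E[R(T)]\ge c\rho d\sqrt T/(\ell(k+1))$, and $\rho\ge c\,d^{-1/(K+1)}$.

**(3)** Use the environment of Appendix A.3.1 with $k=1$ and $N=T$, and make two changes. Replace each mask by the single arm $r\mathbf e_j$ with $j\in I_3$, where $r=\sqrt{m/T}$. Set $s=r/4$, so that $n_0=4T/m\ge6d$. Extend condition 1 of $G$ to the new arms. The proof of Lemma 4(1) is unchanged.

The LinUCB index of an arm is the mean of its LinTS score plus the standard deviation. On $G$, we have $(U_t)_{jj}\le2$ and $(\bar b_t)_j\ge-2\ell$. By (7) and Lemma 4(1), in every regular round and under every configuration,
$$\operatorname{index}(r\mathbf e_j)\ge r\Big(-2a\ell+\frac\tau{\sqrt2}\Big)>r\Big(-\frac{aB}2+\frac\tau2\Big)\ge\operatorname{index}(x).$$
By induction, the hidden arm is pulled at most $6d$ times on $G$. Therefore $\mathbb E[R(T)]\ge0.9\,sB\,(T/8-6d)\ge c\,d\sqrt T$. ∎
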